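# Throughput of Rateless Codes with Small Receiver Buffers over Broadcast Erasure Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how the best throughput of rateless broadcast to $n$ receivers depends on the receiver buffer size $M$. The erasure channels have capacity $\gamma$, are independent across receivers, and are Markov in time with positive transition probabilities. A receiver keeps $M$ packets' worth of data between slots and cannot read back what it has delivered. Codes may be nonlinear and packets may be long, but the positions of the bits delivered in a slot must depend only on the erasures, as they do for linear codes. Conventional rateless codes need $M$ of order $\log n$ for nonvanishing throughput. We show that, when bits may be delivered in any order, the optimal throughput is a staircase. It converges to exactly $\gamma/k$ when $\log^{(k)}n\ll M\ll\log^{(k-1)}n$, where $\log^{(k)}$ is the $k$-fold logarithm. For a fixed buffer it is asymptotic to $\gamma/\log^*n$. When delivery must be in order, it is $\Theta(\min\{1,\sqrt{M/\log n}\})$.

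## I. Introduction

In this work, we ask how much memory the receivers of a large broadcast network need. A transmitter sends common data to $n$ receivers over packet erasure channels of capacity $\gamma$. With a rateless code, it sends coded packets formed from a block of $K$ source packets until every receiver has acknowledged the block.

Yang and Shroff [1] computed the limiting throughput of this system as a function of $K/\log n$. It is zero when $K=o(\log n)$ and equals $\gamma$ when $K=\omega(\log n)$. One of their main reasons for limiting $K$ is that a receiver must buffer a block in order to decode it. This suggests that receiver buffers must grow like $\log n$.

The identification of block size with buffer size is, however, a feature of one decoder. We therefore constrain the buffer directly, to $M$ packets, and optimize over the code. The answer has an unexpected form:

| Buffer size | Limiting throughput of [1] with $K=M$ | Optimal throughput |
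|---|---|---|
| $M\gg\log n$ | $\gamma$ | $\to\gamma$ |
| $\log\log n\ll M\ll\log n$ | $0$ | $\to\gamma/2$ |
| $\log\log\log n\ll M\ll\log\log n$ | $0$ | $\to\gamma/3$ |
| $\vdots$ | $\vdots$ | $\vdots$ |
| $M$ fixed | $0$ | $\sim\gamma/\log^*n$ |

The optimal codes are simple. The block is sent in $k$ passes. After each pass a receiver lacks only an exponentially small fraction of the data. It stores only what it lacks, so the next pass can use exponentially longer codewords.

The main difficulty is the converse. One might expect that repairing a tiny fraction of the data costs only a tiny amount of redundancy. We show that erasure bursts on $k-1$ widely separated time scales each cost one full additional copy of the block.

### A. Related Work

The threshold $K\asymp\log n$ was found by Swapna, Eryilmaz and Shroff [2] and made explicit in [1]. The top step of our staircase is their result. Cogill and Shrader [3] proved a logarithmic lower bound for the queue at the transmitter. The moving window codes of [4] have bounded mean delay, but their window grows like $\log n$. Real-time oblivious codes [5] store very few coded packets, but they assume that all decoded data remains readable. None of these works optimizes throughput subject to a bound on all the memory that the decoder can read.

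The closest model is that of Gupta, Guruswami and Singhal [6]. They consider one receiver with $s$ bits of memory, in-order output, and a constant fraction of adversarial errors. They show that $m$ message bits require length $\Omega(m^2/s)$, and give a nearly matching code. The idea of replaying one part of the stream from many memory states, which we use in Lemma 2, appears in their lower bound. Our Theorem 3 is a counterpart of their tradeoff for random erasures, and its code repeats one encoding as theirs does. The staircase concerns delivery in any order and needs a different argument, which measures redundancy on several scales without losing a constant factor.

Our construction uses familiar ingredients. Row and column codes of growing length go back to Elias [7]. Packets are split into separately decodable parts in RaptorQ [8]. Repeated sparsification also produces iterated logarithms in communication complexity [9].

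### B. Key Contributions

All results are for the model of Section II. In particular, delivered bits are always correct, their positions do not depend on the payload, and the packet length is a design parameter.

- We find the exact limiting throughput $\gamma/k$ between consecutive iterated logarithms of $n$. (Theorem 1)
- For smaller buffers, down to one packet, we show that the throughput is asymptotic to $\gamma/(\log^*n-\log^*M)$. (Theorem 2)
- For in-order delivery, we determine the throughput up to constant factors. (Theorem 3)
- We give lower and upper bounds for finite $M$ and $n$. (Theorems 4 and 5)

Section II sets up the model. Sections III and IV state the asymptotic and the finite results, and Section V illustrates them. The proofs are in Section VI, and Section VII concludes.

## II. System Model

Time is slotted, and one packet of $b$ bits is broadcast per slot. Let $X_{it}=1$ if receiver $i$ gets the packet of slot $t$, and $X_{it}=0$ otherwise. As in [1], the processes $\{X_{it}\}_t$ are independent Markov chains of order $l\ge0$, with a common transition law and steady-state success probability $\gamma$.

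We assume that, given any past, each outcome has probability at least some $\pi_0>0$. This includes memoryless channels with $0<\gamma<1$ and Gilbert–Elliott channels with $0<p_{01},p_{10}<1$. The initial channel states are arbitrary and fixed. Our bounds are uniform in these states, so they also apply to the steady-state throughput used in [1].

Let $\delta(d,N)$ be the largest probability, over starting states, that fewer than $d$ of $N$ consecutive packets are received. We use two standard facts. Geometric convergence to the steady state gives a constant $c_0$ such that
$$\sum_{t\le T}\mathbb P[X_{it}=1]\le\gamma T+c_0\quad\text{for all }T.\tag{1}$$
By the large deviation principle for finite Markov chains [10, Theorem 3.1.2], for each $\beta\in(0,\gamma)$ there are $a\in(0,1]$ and $N_0$ such that
$$\delta(d,N)\le e^{-aN}\quad\text{whenever }N\ge\max\{N_0,d/\beta\}.\tag{2}$$

**Definition 1 (Code with buffer $M$).** Let $M\ge1$ be an integer. The source block $W$ is uniform on $\{0,1\}^{Kb}$. The transmitted packets $Y_1,Y_2,\ldots$ are arbitrary $b$-bit functions of $W$. Each receiver keeps $Mb$ bits between slots, initially all zero.

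In slot $t$, receiver $i$ has access to its buffer, its reception pattern $X_{i1},\ldots,X_{it}$, and the packet $Y_t$ if $X_{it}=1$. From these it computes the new buffer content and delivers some bits of $W$ to the application. Delivered bits must be correct, and their positions must be determined by the reception pattern.

A receiver may deliver part of a packet, and may deliver a bit more than once. It cannot read delivered bits back. The condition on positions holds for linear codes, where decodability depends only on which packets have arrived.

**Definition 2 (Throughput).** Let $T_{\max}$ be the first slot by which every receiver has delivered every bit. The transmitter learns this from acknowledgments and then starts a new block. The optimal throughput is
$$\eta^*(n,M)=\sup\frac{K}{\mathbb E[T_{\max}]},$$
where the supremum is over all $K$, all $b$ and all codes with buffer $M$. We write $\eta_{\rm ord}(n,M)$ for the same supremum over codes in which the bits delivered so far always form a prefix of $W$.

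Logarithms are natural. We write $\log^{(k)}$ and $\exp^{(k)}$ for $k$-fold iterates, and $\log^*x=\min\{k\ge0:\log^{(k)}x\le1\}$.

## III. Asymptotic Throughput

In Theorems 1 and 2, $M$ is a function of $n$ and $n\to\infty$.

**Theorem 1.** *Consider the model of Section II and fix $k\ge1$. Suppose that $M/\log^{(k)}n\to\infty$ and, if $k\ge2$, that $M/\log^{(k-1)}n\to0$. Then*
$$\lim_{n\to\infty}\eta^*(n,M)=\frac{\gamma}{k}.$$

*Proof:* See Section VI-C.

Thus a buffer of $(\log\log n)^2$ packets supports half of the capacity. Enlarging it to $(\log n)^{0.99}$ packets gains nothing in the limit. The next theorem treats buffers that lie below every fixed step.

**Theorem 2.** *In the model of Section II, if $\log^*n-\log^*M\to\infty$, then*
$$\eta^*(n,M)=\frac{\gamma+o(1)}{\log^*n-\log^*M}.$$
*In particular, $\eta^*(n,M)\sim\gamma/\log^*n$ for each fixed $M\ge1$.*

*Proof:* See Section VI-C.

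**Remark 1.** Both theorems are achieved by explicit linear codes with $K=O(\log^3n)$ and $b=O(\log^4n\,\log\log n)$. Definition 1 gives a receiver its reception pattern for free, which only strengthens the converse. Our decoders need just $o(b)$ bits of it.

The freedom to deliver out of order is essential.

**Theorem 3.** *In the model of Section II, for all $n\ge2$ and $M\ge1$,*
$$\eta_{\rm ord}(n,M)=\Theta\left(\min\left\{1,\sqrt{M/\log n}\right\}\right),$$
*with constants that depend only on the channel.*

*Proof:* See Section VI-D.

The proofs have two further consequences. The first shows that a large amount of adaptation to feedback does not help.

**Corollary 1.** *Suppose that the transmitter sees all erasures in advance, uses them to select one of at most $2^{\sqrt n}$ fixed codes with the same $K$, $b$ and $M$, and announces its choice for free. Then Theorems 1–3 still hold.*

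The second concerns a single link. The best failure probability is the reciprocal of a tower of exponentials in the buffer size, and the rate determines the height of the tower.

**Corollary 2.** *Fix $k\ge1$ and a rate $\lambda\in(\gamma/(k+1),\gamma/k)$. Let $f^*(M)$ be the infimum, over codes with buffer $M$ and deadlines $T\le K/\lambda$, of the probability that one given receiver has not delivered all of $W$ by slot $T$. Then $\log^{(k)}(1/f^*(M))=\Theta(M)$ as $M\to\infty$.*

*Proof of both corollaries:* See Section VI-E.

## IV. Throughput Bounds for Finite $M$ and $n$

Theorems 1 and 2 follow from two bounds that hold in the same model for finite parameters.

**Theorem 4.** *Let $d_j\le N_j$, $1\le j\le k$, be positive integers with $d_1\le M+1$. Let $K$ be a common multiple of the $d_j$. Put $\delta_j=\delta(d_j,N_j)$ and*
$$\varphi=\sum_{j=1}^{k-1}\mathbb P\left[\mathrm{Bin}\left(\frac K{d_j},\delta_j\right)>\frac{KM}{d_jd_{j+1}}\right]+\frac{K\delta_k}{d_k}.$$
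*Then*
$$\eta^*(n,M)\ge\frac{1-n\varphi}{\sum_{j=1}^kN_j/d_j}.$$

*Proof:* See Section VI-A.

**Theorem 5.** *There is $\varepsilon_0>0$, depending only on the channel, with the following property. Let $k\ge2$, and let $0<\varepsilon\le\varepsilon_0$ with $1/\varepsilon$ an integer. If $\exp^{(k-1)}(M/\varepsilon^5)\le\sqrt n$, then*
$$\eta^*(n,M)\le\frac\gamma k+20k\varepsilon .$$

*Proof:* See Section VI-B.

Theorem 5 places no limit on the block size or the packet length. For $k=2$, it shows that every fixed throughput above $\gamma/2$ requires $M=\Omega(\log n)$.

## V. Examples

### A. Example 1

A decoder that collects $K$ coded packets before decoding fits the buffer only if $K\le M+1$. Some receiver is likely to miss the first $\Omega(\log n)$ packets, so this decoder has throughput $O(M/\log n)$.

Take $M=\lceil\sqrt{\log n}\rceil$. The conventional throughput is then $O((\log n)^{-1/2})$. The best in-order throughput is $\Theta((\log n)^{-1/4})$, and the best unordered throughput tends to $\gamma/2$.

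### B. Example 2

Take a memoryless channel with $\gamma=1/2$, and let $n=10^6$ and $M=1$. The conventional code with $K=2$ has
$$\mathbb E[T_{\max}]=\sum_{t\ge0}\left[1-\left(1-(t+1)2^{-t}\right)^n\right]\approx26.0,$$
so its throughput is about $0.077$.

In Theorem 4, choose $(d_1,N_1)=(2,8)$, $(d_2,N_2)=(20,110)$ and $K=20000$. Chernoff bounds give $n\varphi<0.008$, so $\eta^*>0.104$. This code needs long packets, of $2.8\times10^6$ bits. We have not optimized its parameters.

## VI. Proofs

### A. Proof of Theorem 4

We may assume $n\varphi<1$. Let $d$ be the least common multiple of the $d_j$, let $w\ge1$ be the smallest integer with $2^w\ge\max_jN_j$, and set $b=Kdw$. Arrange $W$ as a $K\times K$ array of *pieces*, each of $b/K$ bits.

*Encoder.* A *cycle* consists of $k$ passes. In pass $j$, divide the array into groups of $d_j$ rows if $j$ is odd, and into groups of $d_j$ columns if $j$ is even. Each group is sent in a *frame* of $N_j$ slots.

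Every piece of the group is split into $d_j$ symbols and encoded separately with an $(N_j,d_j)$ Reed–Solomon code. Such a code exists because a symbol has $dw/d_j\ge w$ bits. Slot $s$ of the frame carries the $s$-th coded symbol of each of the $Kd_j$ pieces, which makes exactly $b$ bits. A cycle lasts $K\sum_jN_j/d_j$ slots, and it is repeated until all receivers have finished.

*Decoder.* During a frame, a receiver stores only the symbols of pieces that it has not yet delivered in the current cycle. On its $d_j$-th reception it decodes and delivers these pieces and empties its buffer. If there are fewer than $d_j$ receptions, the frame *fails* and the buffer is emptied at its end.

Pass 1 requires a buffer of $d_1-1\le M$ packets. Suppose that $e_j$ frames fail in pass $j$. Then all missing pieces lie in $e_jd_j$ rows, or in that many columns. The next pass runs in the other direction, so each of its frames contains at most $e_jd_jd_{j+1}$ missing pieces. These fit in the buffer if
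$$e_j\le\frac{KM}{d_jd_{j+1}}.\tag{3}$$
If (3) is violated, the receiver waits for the next cycle and starts afresh.

*Analysis.* A receiver finishes within a cycle if (3) holds for all $j<k$ and $e_k=0$. Given any past, a frame of pass $j$ fails with probability at most $\delta_j$. Hence $e_j$ is stochastically dominated by $\mathrm{Bin}(K/d_j,\delta_j)$, and a cycle is unsuccessful with conditional probability at most $\varphi$.

More than $c\ge1$ cycles are therefore needed with probability at most $n\varphi^c\le(n\varphi)^c$. The expected number of cycles is at most $1/(1-n\varphi)$, which proves the theorem. ∎

### B. Proof of Theorem 5

We use four lemmas. The *failure probability* of a receiver at horizon $T$ is the probability that it has not delivered all of $W$ by slot $T$. A receiver that has heard nothing can deliver nothing, so every failure probability $f$ satisfies
$$f\ge\pi_0^T.\tag{4}$$

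**Lemma 1.** *Let $n\ge4$ and $0<\varepsilon\le1/2$. Consider one code, or a selection from a family as in Corollary 1, with $\mathbb E[T_{\max}]<\infty$. Put $T=\lfloor(1+\varepsilon)\mathbb E[T_{\max}]\rfloor$. Then, for some code of the family, some receiver has failure probability at most $1/(\varepsilon\sqrt n)$ at horizon $T$.*

*Proof.* Let $f$ be the smallest of these failure probabilities. Markov's inequality, a union bound over codes, and independence of the receivers give
$$\frac{\varepsilon}{1+\varepsilon}\le\mathbb P[T_{\max}\le T]\le2^{\sqrt n}e^{-nf}.$$
Thus $nf\le\sqrt n+1/\varepsilon\le\sqrt n/\varepsilon$. ∎

From now on fix one code, one receiver and a horizon $T$. Let $X\in\{0,1\}^T$ be the receiver's random reception pattern. For a pattern $z$ and a bit position $x$, let $\tau_x(z)$ be the first slot in which bit $x$ is delivered, with $\tau_x(z)=\infty$ if there is none up to $T$. Whether $\tau_x(z)\le t$ depends only on $z_1,\ldots,z_t$.

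We measure entropy in packets, that is, in units of $b$ bits. For a set $S$ of bit positions, put $\|S\|=|S|/b=H(W_S)$. We write $|z|$ for the number of ones in $z$, and compare patterns coordinatewise.

**Lemma 2.** *Fix a pattern $r$ and an interval $J$ of slots, and write $Y_J=(Y_t:t\in J,\ r_t=1)$. Let $\mu$ be a probability law on patterns $z\le r$, and put $m_x=\mu(\tau_x\in J)$. Let $1/p$ and $1/\varepsilon$ be positive integers.*

*(a) Given $Q$ patterns $z\le r$, let $U$ be the set of $x$ such that $\tau_x(z)\in J$ for at least one of them. Then $H(W_U\mid Y_J)\le QM$ and $\|U\|\le|J|+QM$.*

*(b) If $m_x\ge p$ for all $x\in S$, then $H(W_S\mid Y_J)\le\varepsilon\|S\|+M/(\varepsilon p)$.*

*(c) $\frac1b\sum_{x:\,m_x<p}m_x\le2(p|J|+M)$.*

*(d) If every pattern in the support of $\mu$ vanishes on $J$, then $\frac1b\sum_xm_x\le M$.*

*Proof.* (a) Given $Y_J$ and the $Q$ buffer contents at the start of $J$, we can run the $Q$ decoders through $J$ and obtain $W_U$. The buffers have total entropy at most $QM$, and $H(Y_J)\le|J|$.

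(b) Draw $Q=1/(\varepsilon p)$ independent patterns from $\mu$. Each $x\in S$ lies outside $U$ with probability at most $e^{-1/\varepsilon}\le\varepsilon$. Fix a draw with $\|S\setminus U\|\le\varepsilon\|S\|$ and apply (a).

(c) Draw $Q=1/p$ independent patterns. If $m_x<p$, then $x\in U$ with probability $1-(1-m_x)^Q\ge Qm_x/2$. Now take expectations in $\|U\|\le|J|+QM$.

(d) Under a pattern that vanishes on $J$, the bits delivered during $J$ are a function of one buffer content. There are therefore at most $Mb$ of them. Average over $\mu$. ∎

For an interval $B$, let $z^B$ be the pattern $z$ with all slots of $B$ erased. For a law $\nu$, let $\nu^B$ be the law of $z^B$ when $z\sim\nu$. Put $\kappa_0=\pi_0^{l+1}/2$.

To obtain the factor $\gamma$ in the converse, we condition on a slightly better channel. Let $R$ be obtained from $X$ by changing each zero to a one, independently with probability $\varepsilon$. Given $R$, only the packets marked by $R$ can be received, but bursts are still possible.

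**Lemma 3.** *Let $B$ be a nonempty interval. If $\nu$ is the law of $X$, then $\nu\ge\kappa_0^{|B|}\nu^B$. If $\nu$ is the law of $X$ given $R=r$, then $\nu\ge(\varepsilon\kappa_0)^{|B|}\nu^B$.*

*Proof.* Erasing $B$ changes at most $|B|+l\le(l+1)|B|$ of the transition probabilities in the product for $\mathbb P[X=z]$. Hence
$$\mathbb P[X=z^B]\ge\pi_0^{(l+1)|B|}\,\mathbb P[X=z].$$
The conditional law is proportional to $\mathbb P[X=z]\,\varepsilon^{|r|-|z|}$ on $\{z\le r\}$. It therefore satisfies the same inequality with an additional factor $\varepsilon^{|B|}$. In both cases, sum over the at most $2^{|B|}$ patterns $z$ that have a given $z^B$. ∎

The next lemma is the core of the converse.

**Lemma 4.** *There is $\varepsilon_0>0$, depending only on the channel, such that the following holds for $k\ge2$ and $0<\varepsilon\le\varepsilon_0$ with $1/\varepsilon$ an integer. If the failure probability at horizon $T$ satisfies*
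$$f\le\frac1{\varepsilon\exp^{(k-1)}(M/\varepsilon^5)},$$
*then $kK\le(\gamma+12k^2\varepsilon)T$.*

*Proof.* We arrange the slots in a tree of windows. We show that a typical bit is available both inside and after each of $k-1$ different windows. We then show that these repetitions add up in the redundancy of the code.

Define $\kappa$ by $1/\kappa=\lceil1/(\varepsilon\kappa_0)\rceil$. Choose $\varepsilon_0$ so that all $\varepsilon\le\varepsilon_0$ satisfy $\varepsilon\le1/2$, $\log(1/\kappa)\le1/\varepsilon$ and $c_0\le\varepsilon^{-2}$.

**Step 1: Time scales.** Define
$$p_1=\varepsilon,\qquad L_j=\frac{M}{\varepsilon^2p_j},\qquad p_{j+1}=\frac{\varepsilon\kappa^{L_j}p_j}{4}.\tag{5}$$
All $1/p_j$ and $L_j$ are integers, and $L_j$ divides $L_{j+1}$.

Put $A_j=M/(\varepsilon^4p_j)$. Then $A_j\ge A_1=M/\varepsilon^5\ge\max\{32,4/\varepsilon\}$, and
$$A_{j+1}=\frac4\varepsilon A_j\kappa^{-\varepsilon^2A_j}\le A_j^2e^{A_j/2}\le e^{A_j}.$$
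The hypothesis therefore gives $f\le1/(\varepsilon A_k)\le\varepsilon p_k$. Since $p_k\le\pi_0^{L_{k-1}}$, inequality (4) gives $T\ge L_{k-1}\ge\varepsilon^{-3}$. In particular, $c_0\le\varepsilon T$.

For $1\le j\le k-1$, cut $[1,T]$ into consecutive *windows of level $j$*, each of length $L_j$ except possibly the last. There are at most $2T/L_j$ of them. Let $[1,T]$ be the only window of level $k$. Each window $C$ of level $j<k$ lies in a *parent* of level $j+1$. Let $C^+$ be the part of the parent that comes after $C$.

**Step 2: A reference pattern.** Since $f\le\varepsilon p_k$, the failure probability given $R$ is at most $p_k$ with probability at least $1-\varepsilon$. Among the values of $R$ with this property, let $r$ have the fewest ones. By (1),
$$(1-\varepsilon)|r|\le\mathbb E|R|\le(\gamma+2\varepsilon)T,$$
and so
$$|r|\le(\gamma+3\varepsilon)T.\tag{6}$$
Let $\nu$ be the law of $X$ given $R=r$, and use this $r$ in the notation $Y_J$. For every $x$,
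$$\nu(\tau_x>T)\le p_k.\tag{7}$$
Some pattern $z\le r$ delivers all of $W$. Hence $H(Y_{[1,T]})=K$, and $K\le T$.

**Step 3: Exceptional bits.** A window $B$ of level $j$ is *heavy* for $x$ if $\nu(\tau_x\in B)\ge p_j$. Call $x$ *exceptional* if, for some $j\le k-1$, one of the following holds.

1. Under $\nu$, the time $\tau_x$ lies in a level-$j$ window that is not heavy for $x$ with probability at least $p_j/(2\varepsilon)$.
2. Some level-$j$ window $B$ has $\nu^B(\tau_x\in B)\ge p_j/2$.

Fix $j$. The bounds of Lemma 2(c), summed over the level-$j$ windows, total at most
$$2p_jT+4MT/L_j=(2+4\varepsilon^2)p_jT\le3p_jT.$$
So the bits of the first kind amount to at most $6\varepsilon T$ packets. By Lemma 2(d), each window contributes at most $2M/p_j=2\varepsilon^2L_j$ packets of bits of the second kind, for a total of at most $2\varepsilon T$. The set $G$ of nonexceptional bits therefore satisfies
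$$\|G\|\ge K-8(k-1)\varepsilon T.\tag{8}$$

We will use the following property of $x\in G$.

(∗) *Let $j\le k-1$, and let $t$ be zero or the end of a level-$j$ window. If $\nu(\tau_x>t)\ge p_j/\varepsilon$, then some level-$j$ window after $t$ is heavy for $x$.*

Indeed, if there were none, then (7) would give $\nu(\tau_x>t)<p_j/(2\varepsilon)+p_k\le p_j/\varepsilon$.

**Step 4: Each bit of $G$ is repeated $k-1$ times.** For a window $C$ of level $j\le k-1$, put $\mu_C=(\nu+\nu^C)/2$. Say that $x$ is *repeated at $C$* if
$$\nu(\tau_x\in C)\ge p_j\quad\text{and}\quad\mu_C(\tau_x\in C^+)\ge p_j/8.$$

Fix $x\in G$. We construct windows $B_1,\ldots,B_k$, where $B_j$ has level $j$ and is heavy for $x$. We also construct windows $C_1,\ldots,C_{k-1}$ at which $x$ is repeated, with
$$\max B_j\le\max C_j<\max B_{j+1}.\tag{9}$$
By (9), the windows $C_j$ are distinct.

Property (∗) with $t=0$ gives $B_1$. Suppose that $B=B_j$ has been chosen, with $j\le k-1$, and let $P$ be its parent. Erasing $B$ does not affect deliveries before $B$, so
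$$\nu^B(\tau_x\ge\min B)=\nu(\tau_x\ge\min B)\ge p_j.$$
Since $x$ is not exceptional, $\nu^B(\tau_x>\max B)\ge p_j/2$. At least one of the following cases therefore applies.

*Case 1: $\nu^B(\tau_x\in B^+)\ge p_j/4$.* Then $x$ is repeated at $B$. Take $C_j=B$ and $B_{j+1}=P$. The window $P$ is heavy because $p_{j+1}\le p_j$. Inequality (9) holds because $B^+$ is nonempty.

*Case 2: $\nu^B(\tau_x>\max P)\ge p_j/4$.* Lemma 3 and (5) give
$$\nu(\tau_x>\max P)\ge\kappa^{L_j}p_j/4=p_{j+1}/\varepsilon.$$
For $j=k-1$ this contradicts (7), so $j+1\le k-1$. By (∗), there is a heavy window $B_{j+1}$ of level $j+1$ after $P$.

Among $P$ and its ancestors, let $C_j$ be the one of highest level that does not contain $B_{j+1}$. Its level $i$ satisfies $j+1\le i\le k-1$. Moreover, $B_j\subseteq C_j$ and $B_{j+1}\subseteq C_j^+$. Hence (9) holds, and
$$\nu(\tau_x\in C_j)\ge p_j\ge p_i,\qquad\mu_{C_j}(\tau_x\in C_j^+)\ge p_{j+1}/2\ge p_i/8.$$
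So $x$ is repeated at $C_j$, and the construction is complete.

Let $S_C$ be the set of bits repeated at $C$. Summing over all windows of levels $1,\ldots,k-1$, we have shown that
$$\sum_C\|S_C\|\ge(k-1)\|G\|.\tag{10}$$

**Step 5: The repetitions add up.** Let $C$ have level $j$. Apply Lemma 2(b) with $p=p_j/8$, first to $\nu$ and $C$, and then to $\mu_C$ and $C^+$. Both $H(W_{S_C}\mid Y_C)$ and $H(W_{S_C}\mid Y_{C^+})$ are at most $\varepsilon\|S_C\|+8\varepsilon L_j$. The inequality $I(U;V)\ge H(Z)-H(Z\mid U)-H(Z\mid V)$ now gives
$$I(Y_C;Y_{C^+})\ge(1-2\varepsilon)\|S_C\|-16\varepsilon L_j.\tag{11}$$

For each parent $P$, the chain rule gives
$$\sum_{C\text{ child of }P}I(Y_C;Y_{C^+})=\sum_{C\text{ child of }P}H(Y_C)-H(Y_P).$$
These identities telescope over the tree, so
$$\sum_CI(Y_C;Y_{C^+})=\sum_{B\text{ of level }1}H(Y_B)-H(Y_{[1,T]})\le|r|-K.\tag{12}$$
Combining (8) and (10)–(12), and using $K\le T$, we obtain
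$$\begin{aligned}|r|-K&\ge(1-2\varepsilon)(k-1)\bigl(K-8(k-1)\varepsilon T\bigr)-32(k-1)\varepsilon T\\&\ge(k-1)K-(k-1)(8k+26)\varepsilon T.\end{aligned}$$
The lemma follows from (6) and $3+(k-1)(8k+26)\le12k^2$. ∎

*Proof of Theorem 5.* Lemma 1 provides a receiver that satisfies the hypothesis of Lemma 4 at a horizon $T\le(1+\varepsilon)\mathbb E[T_{\max}]$. Hence
$$\frac K{\mathbb E[T_{\max}]}\le\frac{(1+\varepsilon)(\gamma+12k^2\varepsilon)}k\le\frac\gamma k+20k\varepsilon.\qquad∎$$

### C. Proofs of Theorems 1 and 2

We first choose parameters for Theorem 4. Suppose that $d_1\le\cdots\le d_k$ are powers of two, that $K=d_k^3$, and that
$$\delta_jd_{j+1}\le e^{-2}\quad\text{for all }j<k.\tag{13}$$
Let $s$ be the smallest integer exceeding $KM/(d_jd_{j+1})$, so that $s\ge d_k$. The $j$-th binomial tail in $\varphi$ is at most
$$\left(\frac{eK\delta_j}{d_js}\right)^s\le\left(\frac{e\,\delta_jd_{j+1}}M\right)^s\le e^{-d_k}.$$
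Consequently $\varphi\le ke^{-d_k}+d_k^2\delta_k$.

Fix $\beta\in(0,\gamma)$, take $a$ and $N_0$ from (2), and fix $y_*\ge\max\{N_0,4e^2/a\}$. Put $y_i=\log^{(i)}n$. For $i\ge1$ with $y_i\ge y_*$, let $D_i$ be the power of two in $[2y_i/a,4y_i/a)$. A *pass of type $i$* has parameters $(D_i,\lceil D_i/\beta\rceil)$. By (2), each of its frames fails with probability at most $e^{-2y_i}=y_{i-1}^{-2}$.

Thus (13) holds when a pass of type $i\ge2$ is followed by one of type $i-1$. If there are $k$ passes satisfying (13) and the last has type 1, then
$$\varphi\le(k+D_1^2)/n^2.\tag{14}$$

*Proof of Theorem 1.* For the lower bound, use passes of types $k,k-1,\ldots,1$. For large $n$ we have $y_k\ge y_*$ and $D_k\le M$. By (14), $n\varphi\to0$. Also $\sum_jN_j/d_j\to k/\beta$. Theorem 4 gives $\liminf\eta^*\ge\beta/k$, and we let $\beta\uparrow\gamma$.

For the upper bound with $k\ge2$, the hypothesis of Theorem 5 holds for each fixed admissible $\varepsilon$ and all large $n$. Let $\varepsilon\to0$.

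For $k=1$, Lemma 1 gives a receiver with $f\le1/(\varepsilon\sqrt n)$, so $T\to\infty$ by (4). Finishing requires at least $K$ receptions, so (1) gives $K(1-f)\le\gamma T+c_0$. Hence $\limsup\eta^*\le(1+\varepsilon)\gamma$, and again we let $\varepsilon\to0$. ∎

*Proof of Theorem 2.* Put $h=\log^*n-\log^*M$.

For the lower bound, let $m$ be the largest index with $y_m\ge\max\{y_*,M\}$. For large $n$ we have $1\le m\le h$. Maximality gives $y_m\le e^{y_*M}$, so $D_m\le(4/a)e^{y_*M}$.

Start with a pass with parameters $(d,Ad)$, where $d$ is the power of two in $(M/2,M]$ and $A$ is a large integer independent of $n$ and $M$. Continue with passes of types $m,\ldots,1$. Frames of the first pass fail with probability at most $e^{-aAM/2}$, so (13) holds if $A$ is large enough. By Theorem 4 and (14),
$$\eta^*(n,M)\ge\frac{1-o(1)}{A+h(1/\beta+1/y_*)}.$$
Letting $n\to\infty$, then $y_*\to\infty$, and then $\beta\uparrow\gamma$ gives $\liminf h\eta^*\ge\gamma$.

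For the upper bound, take $\varepsilon=h^{-3}$ and $k=h-\log^*(h^{15})-2$, so that $k\sim h$. For $u,v\ge1$ we have $uv\le e^{\max\{u,v\}}$, and hence $\log^*(uv)\le\log^*u+\log^*v+1$. It follows that
$$\log^*(\log^{(k)}n)=\log^*M+\log^*(h^{15})+2>\log^*(M/\varepsilon^5).$$
Therefore $\exp^{(k-1)}(M/\varepsilon^5)\le\log n\le\sqrt n$. Theorem 5 gives $\eta^*\le\gamma/k+20/h^2=(\gamma+o(1))/h$. ∎

### D. Proof of Theorem 3

*Lower bound.* Let $g=\lceil\sqrt{\log(2n)/M}\rceil$, and split a block of $K=gM$ packets into $g$ consecutive segments of $M$ packets. Take $\beta=\gamma/2$ in (2), fix an integer $A\ge\max\{2/\gamma,N_0,3/a\}$, and put $N=AgM$.

Encode each segment with an $(N,gM)$ Reed–Solomon code whose symbols have $b/g$ bits, where $b$ is a large multiple of $g$. A frame has $N$ slots, each carrying one symbol of every segment. Repeat this frame indefinitely. In each frame, a receiver stores only the symbols of its first undelivered segment. It delivers that segment if it has $gM$ receptions.

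A frame fails with conditional probability at most $e^{-3gM}$. The probability of more than $g$ failures in $2g$ frames is thus at most
$$4^ge^{-3g^2M}\le e^{-g^2M}\le\frac1{2n}.$$
Treating $2g$ frames as a cycle, as in Section VI-A, gives $\mathbb E[T_{\max}]\le4gN$. Hence $\eta_{\rm ord}\ge1/(4Ag)$.

*Upper bound.* Since $\eta_{\rm ord}\le1$, we may assume that $M/\log n$ is below a small constant. Now let $g$ be the largest integer with $\kappa_0^{Mg^2}>2/\sqrt n$. Then $g\ge1$ and $g=\Omega(\sqrt{\log n/M})$. Put $L=gM$.

Lemma 1 with $\varepsilon=1/2$ gives a horizon $T\le\frac32\mathbb E[T_{\max}]$ and a receiver with $f<\kappa_0^{gL}$. By (4), $T\ge L$. Round $T$ up to a multiple $T'\le2T$ of $L$.

Let $Z_t$ be the length, in packets, of the prefix delivered by slot $t$. For $1\le j\le g$, define the quantiles
$$\ell_j(t)=\min\{y:\mathbb P[Z_t\le y]\ge\kappa_0^{jL}\}.$$
They are nonincreasing in $j$, with $\ell_j(0)=0$ and $\ell_j(T')=K$.

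Consider an interval $B=(t,t+L]$. If $B$ is erased, the prefix grows by at most $M$ during $B$, by Lemma 2(d). Lemma 3 therefore gives
$$\ell_{j+1}(t+L)\le\ell_j(t)+M\qquad(j<g).$$
So the source ranges $(\ell_j(t)+M,\ \ell_j(t+L)]$, $1\le j\le g$, are disjoint.

For each $j$ we also have
$$\mathbb P[Z_t\le\ell_j(t)]\ge\kappa_0^{jL}>\mathbb P[Z_{t+L}<\ell_j(t+L)].$$
Hence some pattern has $Z_t\le\ell_j(t)$ and $Z_{t+L}\ge\ell_j(t+L)$. It delivers the whole $j$-th range during $B$. Lemma 2(a), applied to these $g$ patterns with $r$ equal to all ones, gives
$$\sum_{j=1}^g\bigl(\ell_j(t+L)-\ell_j(t)\bigr)\le L+2gM=3L.$$
Summing over $t=0,L,\ldots,T'-L$ yields $gK\le3T'\le9\,\mathbb E[T_{\max}]$. Thus $\eta_{\rm ord}\le9/g$. ∎

### E. Proofs of Corollaries 1 and 2

Every upper bound above uses the $n$ receivers only through Lemma 1, which allows the selection in Corollary 1. The lower bounds use a single code. This proves Corollary 1.

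For Corollary 2, fix an admissible $\varepsilon$ with $\gamma/(k+1)+12(k+1)\varepsilon<\lambda$. Lemma 4, with $k+1$ in place of $k$, gives $f^*(M)\ge1/\exp^{(k)}(M/\varepsilon^5)$.

Conversely, fix $\beta\in(k\lambda,\gamma)$ and set the parameter $n$ of Section VI-C to $\exp^{(k)}(aM/4)$. Then $D_k\le M$. For large $M$, one cycle with passes of types $k,\ldots,1$ has rate above $\lambda$. By (14), its failure probability is at most $1/n$. Hence
$$aM/4\le\log^{(k)}(1/f^*(M))\le M/\varepsilon^5.\qquad∎$$

## VII. Conclusion

We have studied rateless broadcast with a limit on the receiver buffer in place of a limit on the coding block. In our model, with delivery in any order, a buffer of order $\log n$ is needed to exceed half of the capacity by a fixed amount, while any buffer much larger than $\log\log n$ attains half in the limit. Each further logarithm taken of the buffer size costs exactly one more copy of the data. A single packet of memory still supports throughput $(\gamma+o(1))/\log^*n$. In-order delivery follows a square-root law instead.

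Several questions remain open. When $M$ is a constant multiple of $\log^{(k)}n$, monotonicity places the limit points of the throughput between $\gamma/(k+1)$ and $\gamma/k$, but we do not determine them. Our converse does not cover delivery positions that depend on the payload, or feedback beyond that of Corollary 1. Finally, our codes use packets of length polylogarithmic in $n$, and it would be useful to know how short the packets can be.

## References

[1] Y. Yang and N. B. Shroff, "Throughput of rateless codes over broadcast erasure channels," arXiv:1207.7298, 2012.

[2] B. T. Swapna, A. Eryilmaz and N. B. Shroff, "Throughput-delay analysis of random linear network coding for wireless broadcasting," arXiv:1101.3724, 2011.

[3] R. Cogill and B. Shrader, "Multicast queueing delay: Performance limits and order-optimality of random linear coding," *IEEE J. Sel. Areas Commun.*, 2011.

[4] F. Wu, Y. Sun, Y. Yang, K. Srinivasan and N. B. Shroff, "Constant delay and constant feedback moving window network coding for wireless multicast: Design and asymptotic analysis," arXiv:1404.3438, 2014.

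[5] A. Beimel, S. Dolev and N. Singer, "RT oblivious erasure correcting," *IEEE/ACM Trans. Netw.*, 2007.

[6] M. Gupta, V. Guruswami and M. Singhal, "Tight bounds for stream decodable error-correcting codes," arXiv:2407.06446, 2024.

[7] P. Elias, "Error-free coding," *Trans. IRE Prof. Group Inf. Theory*, 1954.

[8] M. Luby, A. Shokrollahi, M. Watson, T. Stockhammer and L. Minder, "RaptorQ forward error correction scheme for object delivery," RFC 6330, 2011.

[9] M. Sağlam and G. Tardos, "On the communication complexity of sparse set disjointness and exists-equal problems," *Proc. IEEE FOCS*, 2013.

[10] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.
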